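\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Sp}{\mathbb{S}^{2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{High-Frequency Tail Index Estimation by Masked Multipoles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work determines how precisely the spectral index of a Gaussian isotropic
field on the sphere can be estimated from the harmonic coefficients, up to degree
$L$, of a partially observed map. The maximum likelihood estimator is consistent,
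asymptotically Gaussian and efficient. For every regular mask its asymptotic
variance is \emph{strictly smaller} than the full-sky value $8/L^{2}$. The gain is
expressed through Bernstein's inequality on the observed region and is computed in
closed form for an equatorial cut. The customary loss by the observed sky fraction
appears when the exponentially ill-conditioned modes are discarded.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find the exact effect of an unobserved region on
the estimation of the \emph{spectral index} $\alpha_0$ of a Gaussian isotropic
field $T$ on $\Sp$, whose angular power spectrum behaves like $G_0l^{-\alpha_0}$.
The field is seen on a set $\Omega$ covering a fraction $f_\Omega$ of the sphere.
The data are the \emph{masked multipoles} $\int_\Omega T\,\overline{Y}_{lm}$ with
$l\le L$, and the asymptotics are of high-frequency type: there is one realization,
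$\Omega$ is fixed and $L\to\infty$.

When $\Omega=\Sp$, the Whittle estimator has asymptotic variance $8/L^2$, see
\cite{dlm}. In the study of the Cosmic Microwave Background part of the sky is
always removed, and this led to estimators built on the needlets of \cite{npw} in
\cite{dlm2}, and on the Mexican needlets of \cite{gm} in \cite{dl}. These works
regard a loss of precision as the price of coping with a mask, and the plug-in
procedure of Durastanti and Lan \cite{dl} is designed to reduce it. In the applied
literature the loss is usually quantified by dividing the full-sky variance by
$f_\Omega$; see \cite{knox}, and \cite{ds}, \cite{efs} for discussions of this
rule. The exact likelihood of the masked multipoles was written down by G\'orski
\cite{gorski} in order to estimate the spectral index from the \emph{COBE} maps,
and a version which drops the nearly singular modes was proposed in \cite{mch}. We
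know of no asymptotic theory for either. The recent likelihood theory for
smoothness parameters on a fixed domain (\cite{kkm}, \cite{sw}, \cite{unified})
deals with values of the field at points, which form a different experiment.

We prove that, at a given degree $L$, a mask increases the information on
$\alpha_0$. Under a power law, the estimator of \cite{gorski} is efficient and
\begin{equation*}
L(\widehat\alpha_L-\alpha_0)\to_d N\Big(0,\frac{8}{1+\Gamma(\Omega)}\Big),
\end{equation*}
where $\Gamma(\Omega)$ depends only on the geometry of $\Omega$ and is strictly
positive for every regular mask (Theorem \ref{main}). If the latitudes between $-b$
and $b$ are removed, then
\begin{equation}\label{dilog}
\Gamma(\Omega)=2\sum_{k\ge1}\frac{(1-\tau^k)^2}{k^2},\qquad
\tau=\frac{1-\sin b}{1+\sin b}.
\end{equation}
For $b=20^\circ$ the limiting variance is $3.16$, against $8$ on the full sky and
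$12.16$ according to the sky fraction rule.

The explanation is that the $(L+1)^2$ masked multipoles remain linearly
independent. A fraction $f_\Omega$ of them measures frequencies below $L$, and the
others measure frequencies above $L$, with a distribution that we identify. The
range of scales is therefore wider than on the full sky, and a slope is better
determined. There is no conflict with the monotonicity of information, because
masked multipoles are not functions of the full-sky ones of degree at most $L$. For
the same reason the gain requires a map which is resolved beyond $L$. It also
requires keeping the ill-conditioned modes: we show that discarding them, even at a
threshold as low as $e^{-o(L)}$, gives exactly the variance $8/(f_\Omega L^2)$.

The proofs use the fact that polynomials of degree $L$, seen at scale $1/L$, form a
Paley--Wiener space. This principle comes from the theory of bulk universality: see
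\cite{lub} for one variable, \cite{kl} for the ball and the simplex, and
\cite{huang} for a recent general treatment. We claim no novelty for it, and prove
the form we need for completeness. The convex sets which enter are those of
\cite{baran} and \cite{dub}. What has to be added is a bound on the modes near the
edge of the mask, and a passage from the $L^2$ geometry to the geometry of the
covariance, which is not equivalent to it uniformly in $L$. The consistency
argument follows the pattern of \cite{rob}.

The paper is organized as follows. Section \ref{sec:fields} sets out the
assumptions and the frequency distribution of masked multipoles, and Section
\ref{sec:lik} defines the estimator. Its asymptotic properties are proved in
Section \ref{sec:asy}. Section \ref{sec:trunc} treats truncated estimates. Section
\ref{sec:comp} contains the proof of \eqref{dilog} and a weaker comparison with the
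full sky which holds for all measurable masks. The analytic results are proved in
the appendices.

\section{Random fields and masked multipoles}\label{sec:fields}

Let $T=\sum_{l,m}a_{lm}Y_{lm}$ be a real, centred, Gaussian isotropic field, with
$\E|a_{lm}|^2=C_l$. Put $\lambda_0=1/2$ and $\lambda_l=l$ for $l\ge1$. As in
\cite{dlm} and \cite{dl}, only the tail of the spectrum is prescribed.

\begin{condition}[Spectrum]\label{spec}
There are $\alpha_0>2$, $G_0>0$, $\kappa\in\R$ and a bounded continuous function
$e>-1$ on $(0,\infty)$ such that
\begin{equation*}
C_l=G_0\lambda_l^{-\alpha_0}\big(1+e(\lambda_l)\big),\qquad
e(u)=\kappa u^{-1}+o(u^{-1})\quad\text{as }u\to\infty .
\end{equation*}
\end{condition}

Let $\Pi_L$ be the space of real polynomials of degree at most $L$ on $\Sp$. For a
set $\Omega$ of area $|\Omega|=4\pi f_\Omega>0$, let
\begin{equation*}
V_L(\Omega)=\{1_\Omega q:q\in\Pi_L\}\subset L^2(\Sp).
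\end{equation*}
This space has dimension $(L+1)^2$. To observe the masked multipoles up to degree
$L$ is the same as to observe the orthogonal projection of $T$ on $V_L(\Omega)$,
that is, its least squares fit of degree $L$ on $\Omega$. We write $K_L(x,y)$ for
the kernel of the projection, and $\delta(x)=\min\{1,d(x,\Sp\setminus\Omega)\}$,
where $d$ is the geodesic distance. Constants denoted by $C$ do not depend on $L$.

\begin{condition}[Regular mask]\label{mask}
$\Omega$ is open and nonempty, $|\partial\Omega|=0$, and:
\begin{enumerate}
\item[(i)] for some $\gamma>0$ we have $|\{x\in\Omega:\delta(x)<w\}|\le Cw^\gamma$
for all $w>0$, and $\int_\Omega(L^{-2}K_L(x,x))^{1+\gamma}dx\le C$;
\item[(ii)] for each $\eta>0$ there is a neighbourhood of $\overline\Omega$ on
which $|q|\le C_\eta e^{\eta L}\|q\|_{L^2(\Omega)}$ for all $L$ and all
$q\in\Pi_L$.
\end{enumerate}
\end{condition}

By Lemma \ref{examples}, this holds for regions with $C^2$ boundary, for regions
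bounded by finitely many circular arcs which meet transversally, and for finite
unions of these. Galactic bands, holes around sources and polygonal patches are
thus covered.

For $x\in\Omega$, let $B_x$ be the closed convex hull, in the tangent plane at $x$,
of the vectors
\begin{equation}\label{body}
\frac1k\nabla(\arccos q)(x),\qquad k\ge1,\quad q\in\Pi_k,\quad\sup_\Omega|q|<1 .
\end{equation}
Its support function is the best constant in the Bernstein--Szeg\H{o} inequality
for $\Omega$ at $x$. It is lower semicontinuous in $x$, so that
$\mathcal B=\{(x,\xi):x\in\Omega,\ \xi\in B_x\}$ is a Borel set. Each $B_x$ is
symmetric, and linear functions $q$ show that it contains the unit disc. It is
bounded by Lemma \ref{interior}.

Let $\Lambda$ be the operator defined by $\Lambda Y_{lm}=(\lambda_l/L)Y_{lm}$. We
denote the operator norm by $\|\cdot\|$ and the Schatten norms by $\|\cdot\|_p$.

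\begin{definition}\label{law}
Let $V_L\subset L^2(\Sp)$ be subspaces of dimension $n\sim cL^2$, $c>0$, with
orthogonal projections $P$. Let $\rho$ be a nonconstant random variable with values
in $(0,\infty)$. The sequence $V_L$ has \emph{frequency law} $\rho$ if, for all
$F\in C_c(0,\infty)$,
\begin{equation}\label{weyl}
n^{-1}\tr PF(\Lambda)\to\E F(\rho),\qquad \|(1-P)F(\Lambda)P\|_2^2=o(n),
\end{equation}
and if, for some $\sigma\in(0,1)$,
\begin{equation}\label{tail}
\tr P\Lambda^\sigma\le Cn .
\end{equation}
\end{definition}

Traces and compressions of unbounded functions of $\Lambda$ are meant in the sense
of quadratic forms. No mass is lost in the limit, so \eqref{weyl} extends by
approximation to every bounded $F$ which is continuous outside a finite set not
charged by $\rho$. The following result is proved in Appendix \ref{app:traces}.

\begin{proposition}\label{freq}
Under Condition \ref{mask}, $\mathcal B$ has volume $4\pi^2$, and $V_L(\Omega)$ has
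frequency law $\rho=|\xi|$, where $(x,\xi)$ is uniformly distributed on
$\mathcal B$.
\end{proposition}

Let $r(x,\psi)\ge1$ be the radius of $B_x$ in the direction of angle $\psi$. In
polar coordinates,
\begin{equation}\label{factor}
\rho\overset{d}{=}r(x,\psi)\sqrt U,
\end{equation}
where $(x,\psi)$ has density $r^2/(8\pi^2)$ and $U$ is independent of it and uniform
on $(0,1)$. With respect to this density we define
\begin{equation}\label{gain}
\Gamma(\Omega)=\Var\big(\log r^2\big).
\end{equation}

\section{The likelihood function of masked multipoles}\label{sec:lik}

In this section and the next, Condition \ref{spec} holds, $V_L$ is any sequence
with a frequency law $\rho$, and the observation is $PT$. Let
$\Sigma_\alpha=P\Lambda^{-\alpha}P$, acting on $V_L$. Under the working model
$C_l=G\lambda_l^{-\alpha}$, the vector $PT$ has covariance
$GL^{-\alpha}\Sigma_\alpha$. Maximizing the likelihood over $G$ leaves, up to an
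additive constant, the contrast
\begin{equation*}
R_L(\alpha)=\log Z(\alpha)+D(\alpha),\qquad
Z(\alpha)=\frac{\langle X,\Sigma_\alpha^{-1}X\rangle}{n},\qquad
D(\alpha)=\frac{\log\det\Sigma_\alpha}{n}.
\end{equation*}
Here $X=(G_0L^{-\alpha_0})^{-1/2}PT$; this normalization does not affect the
minimizers. We fix $0<\alpha_1<\alpha_0<\alpha_2$ and let $\widehat\alpha_L$ be any
measurable minimizer of $R_L$ on $[\alpha_1,\alpha_2]$.

The operator $Q_\alpha=\Lambda^{-\alpha/2}P\Sigma_\alpha^{-1}P\Lambda^{-\alpha/2}$
is the orthogonal projection on $\Lambda^{-\alpha/2}V_L$. For a function $F=F(t)$,
let $[F]_\alpha$ be the compression $Q_\alpha F(\Lambda)Q_\alpha$ on this space,
and put
\begin{equation*}
A=[\log t]_\alpha,\qquad A_2=[\log^2t]_\alpha,\qquad
z=\Lambda^{-\alpha/2}\Sigma_\alpha^{-1}X .
\end{equation*}
The vector $z$ is centred Gaussian, with covariance
\begin{equation}\label{S}
S_\alpha=\big[t^{\alpha-\alpha_0}(1+e(Lt))\big]_\alpha .
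\end{equation}
Differentiation in $\alpha$ gives
\begin{equation}\label{der}
\begin{gathered}
nZ=\langle z,z\rangle,\qquad nZ'=\langle z,Az\rangle,\qquad
nZ''=\langle z,(2A^2-A_2)z\rangle,\\
nD'=-\tr A,\qquad nD''=\tr(A_2-A^2).
\end{gathered}
\end{equation}

\begin{remark}
Standard needlets are polynomials. The needlet coefficients of the masked map
$1_\Omega T$ up to a given level, including those centred inside the mask, are thus
linear functions of the masked multipoles up to the corresponding degree. The
efficiency bound below applies to all estimators computed from them. It does not
apply to Mexican needlets, which have no highest degree.
\end{remark}

\section{Asymptotic Properties}\label{sec:asy}

We first show that weighting by the spectrum moves only a negligible part of $V_L$.

\begin{lemma}\label{transfer}
Let $s_L>0$ be functions on $(0,\infty)$ which are uniformly bounded on each
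$[\eta,\infty)$, $\eta>0$, and converge locally uniformly to a continuous $s>0$. If
$Q$ is the orthogonal projection on $s_L(\Lambda)^{1/2}V_L$, then
$\|Q-P\|_2^2=o(n)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and $\chi\in C_c(\eta,\infty)$ with $0\le\chi\le1$. Put
$g=\chi s^{-1/2}$ and
\begin{equation*}
N=(1_{[\eta,\infty)}s_L^{1/2})(\Lambda)\,P\,g(\Lambda)\,P .
\end{equation*}
The first factor is uniformly bounded. By \eqref{weyl}, deleting the middle $P$
changes $N$ by $o(\sqrt n)$ in $\|\cdot\|_2$, and hence
$\|N-\chi(\Lambda)P\|_2=o(\sqrt n)$. The range of $N$ lies in the sum of the ranges
of $Q$ and $1_{(0,\eta)}(\Lambda)$. Let $Q'$ be the orthogonal projection on this
sum. Then $(1-Q')N=0$, and $Q'-Q$ is a projection of rank at most $(\eta L+1)^2$.
Therefore
\begin{equation*}
\tr P(1-Q)\le\|P-N\|_2^2+(\eta L+1)^2
=n\big(\E(1-\chi(\rho))^2+\eta^2/c+o(1)\big).
\end{equation*}
The left side equals $\frac12\|Q-P\|_2^2$, since $P$ and $Q$ have the same rank.
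Let $\eta\downarrow0$ and $\chi\uparrow1$.
\end{proof}

\begin{lemma}\label{traces}
Let $\alpha=\alpha(L)$ be any sequence in $[\alpha_1,\alpha_2]$, and put
$W(t)=t^{-3/2}+t^{\sigma/2}$.
\begin{enumerate}
\item[(a)] $\tr[t^{-7/4}+t^\sigma]_\alpha\le Cn$, and
$\E(\rho^{-7/4}+\rho^\sigma)<\infty$.
\item[(b)] For $k\le3$ and $L\ge2$ we have $\|[\log^kt]_\alpha\|\le C\log^kL$.
Almost surely, $\sup_{[\alpha_1,\alpha_2]}|R_L^{(k)}|\le C\log^kL$ for $k=1,2,3$,
with $C$ nonrandom.
\item[(c)] Let $F_L\to F$ and $H_L\to H$ locally uniformly on $(0,\infty)$, with
$F,H$ continuous. If $|F_L|\le CW$, then $n^{-1}\tr[F_L]_\alpha\to\E F(\rho)$. If
$|F_L|^p+|H_L|^{p'}\le CW$ for some conjugate exponents $p,p'\in(1,\infty)$, then
\begin{equation*}
n^{-1}\tr\big([F_L]_\alpha[H_L]_\alpha\big)\to\E F(\rho)H(\rho).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have
$\tr[t^{-7/4}]_\alpha\le n+\sum_{l\le L}(2l+1)(\lambda_l/L)^{-7/4}\le Cn$. Since
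$t^\sigma$ increases and $t^{-\alpha}$ decreases, Chebyshev's association
inequality gives
\begin{equation*}
\frac{\langle v,\Lambda^{\sigma-\alpha}v\rangle}{\langle v,\Lambda^{-\alpha}v\rangle}
\le\frac{\langle v,\Lambda^\sigma v\rangle}{\langle v,v\rangle},
\qquad v\in V_L\setminus\{0\}.
\end{equation*}
By the min--max principle, $\tr[t^\sigma]_\alpha\le\tr P\Lambda^\sigma\le Cn$. The
same bounds for $P$, with \eqref{weyl} and monotone convergence, give the moments
of $\rho$.

(b) On the spectrum of $\Lambda$ we have
$|\log t|^k\le C(\log^kL+L^{-2}t^\sigma)$, and $\|[t^\sigma]_\alpha\|\le CL^2$ by
(a). This is the first claim. The operator
$\Sigma_\alpha^{-1/2}(\partial_\alpha^k\Sigma_\alpha)\Sigma_\alpha^{-1/2}$ is
unitarily equivalent to $(-1)^k[\log^kt]_\alpha$. Hence $|Z^{(k)}|\le CZ\log^kL$
and $|D^{(k)}|\le C\log^kL$, which gives the second.

(c) Jensen's inequality in an eigenbasis of $[F]_\alpha$ shows that
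\begin{equation}\label{jensen}
\|[F]_\alpha\|_p^p\le\tr[|F|^p]_\alpha,\qquad p\ge1 .
\end{equation}
Moreover $W(t)=o(t^{-7/4}+t^\sigma)$ at $0$ and at $\infty$. By (a), \eqref{jensen}
and H\"older's inequality, cutting $F_L$ and $H_L$ off outside a large compact
subset of $(0,\infty)$ changes the normalized traces, and their claimed limits, by
a uniformly small amount. We may thus assume that $F_L=F$ and $H_L=H$ belong to
$C_c(0,\infty)$ and, passing to subsequences, that $\alpha(L)$ converges. Lemma
\ref{transfer} then allows us to replace $Q_\alpha$ by $P$, and \eqref{weyl}
concludes the proof.
\end{proof}

We can now prove consistency.

\begin{theorem}\label{cons}
As $L\to\infty$, we have $\widehat\alpha_L\to_p\alpha_0$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$, write $a=\alpha-\alpha_0$, and let
$J=\{\alpha\in[\alpha_1,\alpha_2]:|a|\ge\varepsilon\}$. For
$\chi\in C_c(0,\infty)$ with $0\le\chi\le1$ and $\E\chi(\rho)>0$, put
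\begin{equation*}
u_\chi(a)=\log\E\big(\chi(\rho)\rho^a\big)-a\,\E\log\rho .
\end{equation*}
These functions are continuous in $a$. As $\chi\uparrow1$ they increase, for
$a\ne0$, to a limit in $(0,\infty]$, by the strict Jensen inequality. By
compactness we can fix $\chi$ such that $u_\chi\ge u_0>0$ on $J$.

By \eqref{S} we have $S_\alpha\ge[\chi t^a(1+e(Lt))]_\alpha$. Comparing
eigenvalues, $Z(\alpha)$ stochastically dominates a Gaussian quadratic form with
variance $O(1/n)$ and, by Lemma \ref{traces}(c), with mean
$\E(\chi(\rho)\rho^a)+o(1)$, uniformly in $\alpha$. The same lemma gives
$Z(\alpha_0)\to_p1$, since $\|S_{\alpha_0}\|\le C$. With \eqref{der} it also gives
$D(\alpha)-D(\alpha_0)\to-a\,\E\log\rho$ uniformly.

Take an $L^{-1/2}$-net of $J$ with $O(L^{1/2})$ points. By Chebyshev's inequality
and a union bound, $R_L(\alpha)-R_L(\alpha_0)\ge u_0/2$ on the whole net with
probability tending to one. By Lemma \ref{traces}(b), this implies
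$R_L(\alpha)>R_L(\alpha_0)$ on all of $J$ when $L$ is large.
\end{proof}

The limiting distribution depends on $V_L$ only through $c$ and $\rho$. Put
\begin{equation*}
\nu=\Var(\log\rho)\in(0,\infty),\qquad \beta=-\Cov(\log\rho,1/\rho)/\nu .
\end{equation*}

\begin{theorem}\label{clt}
As $L\to\infty$,
\begin{equation*}
L(\widehat\alpha_L-\alpha_0)\to_dN\Big(\kappa\beta,\frac{2}{c\nu}\Big).
\end{equation*}
The model $C_l=G\lambda_l^{-\alpha}$ is locally asymptotically normal at
$(\alpha_0,G_0)$ in the parametrization
\begin{equation}\label{local}
\alpha=\alpha_0+h_1/L,\qquad G=G_0\exp\big((h_2+h_1\log L)/L\big).
\end{equation}
In this model $\widehat\alpha_L$ is regular and efficient: the limit law of every
regular estimator of $\alpha$ has $N(0,2/(c\nu))$ as a convolution factor.
\end{theorem}

\begin{proof}
By Theorem \ref{cons} there is a nonrandom $\varepsilon_L\to0$ such that, with
probability tending to one,
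\begin{equation*}
0=R_L'(\alpha_0)+R_L''(\overline\alpha)(\widehat\alpha_L-\alpha_0),\qquad
|\overline\alpha-\alpha_0|\le\varepsilon_L .
\end{equation*}
The first statement follows from Lemmas \ref{score} and \ref{hessian} below.

For the second, let $e\equiv0$ and compute $z$ and $A$ at $\alpha_0$. Under
\eqref{local}, $z$ has covariance $I+H$, where
$H=[\exp((h_2-h_1\log t)/L)-1]_{\alpha_0}$. By \eqref{jensen} and Lemma
\ref{traces},
\begin{equation*}
\|H\|\le\|H\|_4=O(L^{-1/2}),\qquad \|H-L^{-1}(h_2-h_1A)\|_2\to0 .
\end{equation*}
Expanding in the eigenvalues of $H$, we find that under $h=0$ the log-likelihood
ratio is $\frac12(\langle z,Hz\rangle-\tr H)-\frac14\tr H^2+o_p(1)$, that is,
\begin{equation*}
\frac{\langle z,(h_2-h_1A)z\rangle-\tr(h_2-h_1A)}{2L}
-\frac c4\,\E(h_2-h_1\log\rho)^2+o_p(1).
\end{equation*}
Since $\|A\|=o(L)$, Lyapunov's theorem shows that the first term is asymptotically
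normal with variance $\frac c2\E(h_2-h_1\log\rho)^2$. This is local asymptotic
normality. Minimizing over $h_2$ gives the efficient information $c\nu/2$ for
$h_1$. The efficient score is $-\langle z,(A-m)z\rangle/(2L)+o_p(1)$, where
$m=n^{-1}\tr A$. By the first part and \eqref{scoreid} below,
$L(\widehat\alpha_L-\alpha_0)$ equals this score divided by $c\nu/2$, up to
$o_p(1)$. Regularity follows from Le Cam's third lemma, and efficiency from the
convolution theorem \cite[Theorem 3.11.2]{vw}.
\end{proof}

\begin{lemma}\label{score}
We have $LR_L'(\alpha_0)\to_dN(-\kappa\beta\nu,\,2\nu/c)$.
\end{lemma}

\begin{proof}
All operators are taken at $\alpha_0$. By \eqref{der},
\begin{equation}\label{scoreid}
R_L'(\alpha_0)=\frac{\langle z,(A-m)z\rangle}{nZ(\alpha_0)},\qquad m=n^{-1}\tr A,
\end{equation}
where $Z(\alpha_0)\to_p1$ and $z$ has covariance $S=I+[e(Lt)]$. We have
$Le(Lt)\to\kappa/t$ locally uniformly and $|Le(Lt)|\le C/t$. Lemma
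\ref{traces}(c) with exponents $3$ and $3/2$ therefore gives
\begin{equation*}
\frac Ln\,\E\langle z,(A-m)z\rangle=\frac1n\tr\big((A-m)[Le(Lt)]\big)
\to\kappa\Cov(\log\rho,1/\rho).
\end{equation*}
By \eqref{jensen} and the same lemma, $\|A-m\|_4^4=O(n)$ and $\|S-I\|_4^4=o(n)$.
The variance of the quadratic form is thus
\begin{equation*}
2\tr\big(((A-m)S)^2\big)=2\tr(A-m)^2+o(n)=2n\nu+o(n).
\end{equation*}
The form is a weighted sum of independent $\chi^2_1$ variables. The weights are the
eigenvalues of $S^{1/2}(A-m)S^{1/2}$, which are $O(\log L)=o(\sqrt n)$, so
Lyapunov's theorem applies.
\end{proof}

\begin{lemma}\label{hessian}
If $\varepsilon_L\to0$, then
$\sup_{|\alpha-\alpha_0|\le\varepsilon_L}|R_L''(\alpha)-\nu|\to_p0$.
\end{lemma}

\begin{proof}
All estimates are uniform for $|\alpha-\alpha_0|\le\varepsilon_L$. Let $M$ be one
of $I$, $A$, $A^2$, $A_2$. By \eqref{S}, \eqref{jensen} and Lemma \ref{traces},
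\begin{equation*}
\|S_\alpha-I\|_2^2=o(n),\qquad\|M\|_2^2=O(n),\qquad\|M\|=O(\log^2L).
\end{equation*}
Hence $n^{-1}\langle z,Mz\rangle$ has mean $n^{-1}\tr M+o(1)$ and variance
$O(n^{-1}\log^4L)$. Take an $L^{-1/2}$-net with $O(L^{1/2})$ points. By
\eqref{der}, Lemma \ref{traces}(c) and a union bound,
\begin{equation*}
Z\to_p1,\qquad Z'\to_p\E\log\rho,\qquad Z''\to_p\E\log^2\rho,\qquad D''\to0,
\end{equation*}
uniformly on the net. There, $R_L''=Z''/Z-(Z'/Z)^2+D''\to_p\nu$. The bound on
$R_L'''$ in Lemma \ref{traces}(b) extends this to the whole interval.
\end{proof}

For masked multipoles we obtain the main result of the paper.

\begin{theorem}\label{main}
Assume Conditions \ref{spec} and \ref{mask}, and let $\widehat\alpha_L$ be computed
from the masked multipoles of degree at most $L$. Then
\begin{equation*}
L(\widehat\alpha_L-\alpha_0)\to_dN\Big(\kappa\beta,\frac{8}{1+\Gamma(\Omega)}\Big),
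\end{equation*}
where $\beta$ and $\Gamma(\Omega)$ are finite and depend only on $\Omega$. Under a
pure power law this variance is the efficiency bound for these data. Moreover,
$\Gamma(\Omega)>0$ whenever $f_\Omega<1$.
\end{theorem}

\begin{proof}
By Proposition \ref{freq}, Theorem \ref{clt} applies with $c=1$. Since
$\Var(\log U)=1$, \eqref{factor} and \eqref{gain} give $\nu=(1+\Gamma(\Omega))/4$.

It remains to show that $r$ is not almost everywhere constant if $f_\Omega<1$.
Choose $y\notin\overline\Omega$, and let $x_0\in\overline\Omega$ be nearest to $y$,
at distance $\theta_0\in(0,\pi)$. Let $q(x)$ be the increasing affine function of
$x\cdot y$ which maps $[-1,\cos\theta_0]$ onto $[-1,1]$. Then $|q|\le1$ on
$\Omega$, and $|q(x)|<1$ for $x\in\Omega$ near $x_0$. Using $(1-\varepsilon)q$ in
\eqref{body} and letting $\varepsilon\to0$, we see that
$\nabla(\arccos q)(x)\in B_x$ for such $x$. The length of this vector tends to
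infinity as $x\to x_0$, because $q(x_0)=1$ and $\nabla q(x_0)\ne0$. As $B_x$ is
convex and contains the unit disc, $r$ exceeds any given bound on a set of positive
measure.
\end{proof}

For $\Omega=\Sp$ the volume of $\mathcal B$ forces $r=1$ almost everywhere, and we
recover the variance $8$ of \cite{dlm}, with $\beta=4$.

\begin{remark}\label{knoxrem}
By \eqref{factor}, $\rho$ has density $2t\,w(t)$, where
\begin{equation*}
w(t)=\frac1{8\pi^2}\int_\Omega\int_0^{2\pi}1_{\{r(x,\psi)\ge t\}}\,d\psi\,dx .
\end{equation*}
The function $w$ is nonincreasing and equals $f_\Omega$ on $(0,1]$. Consider a
spectrum $(s_Le^{hF})(\lambda_l/L)$, with $F$ bounded and continuous and $s_L$ as
in Lemma \ref{transfer}; this allows for an instrumental beam and white noise. By
that lemma and \eqref{weyl}, the Fisher information of the masked multipoles at
$h=0$ is
\begin{equation*}
\tfrac12\|QF(\Lambda)Q\|_2^2=L^2\int_0^\infty F(t)^2\,w(t)\,t\,dt+o(L^2).
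\end{equation*}
The sky fraction rule is the part of this integral over $(0,1]$.
\end{remark}

\section{Truncated estimates}\label{sec:trunc}

Let $P$ and $\Pi$ be the orthogonal projections on $V_L(\Omega)$ and $\Pi_L$, and
put $M=P\Pi P=1_\Omega\Pi1_\Omega$. The eigenvalues of $M$ on $V_L(\Omega)$ are the
critical values of the concentration ratio $\int_\Omega q^2/\int_{\Sp}q^2$ on
$\Pi_L$. Modes with a small ratio are difficult to recover numerically from the
masked multipoles, and are commonly dropped, as in \cite{mch}.

\begin{definition}
Let $0<\epsilon_L\le1/2$, and let $V_L'$ be the span of the eigenvectors of $M$
with eigenvalue at least $\epsilon_L$. The \emph{truncated estimator}
$\widehat\alpha_L'$ is the estimator of Section \ref{sec:lik} for the spaces
$V_L'$.
\end{definition}

\begin{theorem}\label{trunc}
Assume Conditions \ref{spec} and \ref{mask}. If $\log(1/\epsilon_L)=o(L)$, then
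\begin{equation*}
L(\widehat\alpha_L'-\alpha_0)\to_dN\big(4\kappa,\,8/f_\Omega\big).
\end{equation*}
Under a pure power law this variance is the efficiency bound for the retained
modes.
\end{theorem}

\begin{proof}
By Theorem \ref{clt}, it suffices to show that $\dim V_L'\sim f_\Omega L^2$ and
that $V_L'$ has frequency law $\sqrt U$. Since $\Pi=1_{(0,1]}(\Lambda)$,
Proposition \ref{freq} and Remark \ref{knoxrem} give
\begin{equation}\label{plunge}
\tr M=f_\Omega L^2+o(L^2),\qquad\tr(M-M^2)=\|(1-P)\Pi P\|_2^2=o(L^2).
\end{equation}
Hence $f_\Omega L^2+o(L^2)$ eigenvalues are at least $1/2$.

We show that almost all the others are exponentially small. Fix $\eta\in(0,1)$ and a
finite union $E$ of closed caps, disjoint from $\overline\Omega$, with
$f_E\ge1-f_\Omega-\eta$. Choose a polynomial $g$, of degree $k$ say, with
$|g|\le1/2$ on $\Omega$ and $g\ge1$ on $E$. Put $j=\lfloor\eta L/k\rfloor$ and
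$L'=L-jk$, and let $\Pi'$ be the projection on $\Pi_{L'}$. We use Landau's trace
argument \cite{landau} for $N=\Pi'1_E\Pi'$, whose trace is $f_E(L'+1)^2$. The
commutators of $\Pi'$ with the three coordinate functions are bounded and have rank
$O(L)$, so $\iint|x-y|^2\Pi'(x,y)^2=O(L)$. Splitting according to whether
$|x-y|\le L^{-1/3}$, we get
\begin{equation*}
\tr(N-N^2)=\int_E\int_{\Sp\setminus E}\Pi'(x,y)^2\,dy\,dx=O(L^{5/3}).
\end{equation*}
Thus $\int_Eq^2\ge\frac12\int_{\Sp}q^2$ on a subspace of $\Pi_{L'}$ of dimension
$f_EL'^2+o(L^2)$. For $q$ in this subspace, $p=g^jq\in\Pi_L$ satisfies
\begin{equation*}
\int_\Omega p^2\le4^{-j}\int_{\Sp}q^2\le2\cdot4^{-j}\int_{\Sp}p^2 .
\end{equation*}
For large $L$ we have $2\cdot4^{-j}<\epsilon_L$. By the min--max principle, at
least $f_EL'^2+o(L^2)$ modes are then discarded. Letting $\eta\to0$ gives
$\dim V_L'\sim f_\Omega L^2$.

Together with \eqref{plunge}, this shows that the projection $P'$ on $V_L'$
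satisfies $\|P'-M\|_2=o(L)$, and hence $\|P'-\Pi P\|_2=o(L)$. Since $\Pi$ commutes
with $\Lambda$, \eqref{weyl} holds for $P'$ with $\rho$ conditioned on
$\{\rho\le1\}$, whose law is that of $\sqrt U$. Finally, \eqref{tail} follows from
$P'\le P$.
\end{proof}

\section{The comparison with the full sky}\label{sec:comp}

We now compute the gain for the mask used in \cite{gorski}.

\begin{theorem}\label{cut}
Let $0<b<\pi/2$ and $\Omega=\{x\in\Sp:|x_3|>\sin b\}$. Then $\Gamma(\Omega)$ is
given by \eqref{dilog}. It increases strictly from $0$ to $\pi^2/3$ as the cut
widens.
\end{theorem}

\begin{proof}
Let $\Phi$ map each of the two caps of $\Omega$ onto the open hemisphere containing
it, by dividing the coordinates $x_1,x_2$ by $\cos b$. For $y$ on the equator,
$q(x)=x\cdot y/\cos b$ has degree one, $|q|<1$ on $\Omega$, and
$\arccos q(x)=d(\Phi(x),y)$. Every great circle through $\Phi(x)$ meets the
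equator, so the gradients of $d(\cdot,y)$ at $\Phi(x)$ fill the unit circle.
Approximating $q$ by $(1-\varepsilon)q$, we see that $B_x$ contains the image of
the unit disc under the transpose of $d\Phi(x)$. These ellipses have total volume
$\pi\int_\Omega|\det d\Phi|=4\pi^2$. By Proposition \ref{freq} they fill
$\mathcal B$ up to a null set.

A uniform point of $\mathcal B$ is therefore obtained from a uniform point
$\Phi(x)$ of the sphere, of colatitude $\theta$, and an independent uniform point
of the unit disc, with polar coordinates $(\sqrt U,\psi)$. Put $a=\sin b$. The map
$\Phi$ stretches parallels by $1/\cos b$ and meridians by
$(1+a^2\tan^2\theta)^{1/2}/\cos b$. Hence
\begin{equation*}
\rho^2\overset d=U\,\frac{1+a^2\tan^2\theta\cos^2\psi}{\cos^2b}.
\end{equation*}
The variable $\tan\theta\cos\psi$ is distributed as the ratio of two coordinates of
a uniform point of $\Sp$. It thus has the law of $\tan\phi$, with $\phi$ uniform on
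$(0,\pi)$. From the factorization
$|\cos\phi+ia\sin\phi|=\frac{1+a}2|1+\tau e^{2i\phi}|$ we obtain
\begin{equation*}
\log(1+a^2\tan^2\phi)=2\log(1+a)+2\sum_{k\ge1}(-1)^k\frac{1-\tau^k}{k}\cos2k\phi .
\end{equation*}
Now $\Gamma(\Omega)=\Var(\log\rho^2)-1$ is the variance of this function, and
Parseval's identity gives \eqref{dilog}. The last claim follows because $\tau$
decreases from $1$ to $0$.
\end{proof}

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Cut $b$ & $0^\circ$ & $10^\circ$ & $20^\circ$ & $30^\circ$ & $\to90^\circ$\\ \hline
Sky fraction $f_\Omega$ & 1 & 0.83 & 0.66 & 0.50 & 0\\
Truncated estimator & 8 & 9.68 & 12.16 & 16.00 & $\infty$\\
All masked multipoles & 8 & 4.31 & 3.16 & 2.62 & 1.86\\ \hline
\end{tabular}

\smallskip
Table 1: Limiting variances in Theorems \ref{trunc} and \ref{main} for an
equatorial cut.
\end{center}
\smallskip

Without Condition \ref{mask} we do not prove a limit theorem. The information can
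still be compared with the full-sky value $L^2/8$ along a subsequence. In the model
$C_l=G\lambda_l^{-\alpha}$ with $G$ unknown, the efficient Fisher information on
$\alpha$ in the masked multipoles is
$\mathcal I_L=\frac12\tr(A-n^{-1}\tr A)^2$.

\begin{proposition}
For every measurable $\Omega$ of positive area,
$\limsup_{L}\mathcal I_L/L^2\ge1/8$.
\end{proposition}

\begin{proof}
The spaces $\Lambda^{-\alpha/2}V_L(\Omega)$ increase with $L$ and have dimension
$n_L=(L+1)^2$. Let $\widetilde A_L=A+\log L$ be the compression to the $L$-th space
of the multiplier $\log\lambda_l$, and put $m_L=n_L^{-1}\tr\widetilde A_L$. By the
min--max principle,
\begin{equation*}
m_L\ge n_L^{-1}\sum_{l\le L}(2l+1)\log\lambda_l\ge\log L-C .
\end{equation*}
Put $d_k=m_k-m_{k-1}$. The matrix $\widetilde A_k-m_k$ has
$\widetilde A_{k-1}-m_k$ as a diagonal block, and the complementary block has size
$2k+1$ and trace $n_{k-1}d_k$. Therefore
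\begin{equation*}
2\mathcal I_k\ge2\mathcal I_{k-1}+n_{k-1}d_k^2+\frac{n_{k-1}^2d_k^2}{2k+1}
\ge2\mathcal I_{k-1}+\frac{k^3d_k^2}{2}.
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_{k=1}^L\frac{\mathcal I_k-\mathcal I_{k-1}}{k^2}
\ge\frac{(m_L-m_0)^2}{4\sum_{k=1}^Lk^{-1}}\ge\Big(\frac14-o(1)\Big)\log L .
\end{equation*}
If $\mathcal I_k\le c'k^2$ for all large $k$, summation by parts bounds the left
side by $(2c'+o(1))\log L$. Hence $c'\ge1/8$.
\end{proof}

\appendix

\section{Auxiliary results: preliminaries}

This appendix collects standard polynomial inequalities and checks Condition
\ref{mask}. From now on polynomials may have complex coefficients, except in
\eqref{body}.

\begin{lemma}\label{arc}
Let $p$ be a trigonometric polynomial of degree at most $L$, where $L\ge1$. Let
$0<\omega\le\pi/2$ and $\mathcal N=\int_{-\omega}^\omega|p|^2$. With an absolute
constant $C$:
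\begin{enumerate}
\item[(a)] $|p(\theta)|^2\le CL(\omega^2-\theta^2)^{-1/2}\mathcal N$ for
$|\theta|<\omega$;
\item[(b)] $|p'(0)|\le CL\omega^{-1}\sup_{[-\omega,\omega]}|p|$;
\item[(c)] for each $\eta>0$ there is $\omega'>\omega$, independent of $L$ and $p$,
such that $|p|^2\le C_{\omega,\eta}e^{\eta L}\mathcal N$ on $[-\omega',\omega']$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=\sin(\theta/2)/\sin(\omega/2)$. The even and odd parts of $p$ are $p_1(s)$
and $\cos(\theta/2)p_2(s)$, where $p_1,p_2$ are algebraic polynomials of degree at
most $2L$. On $[-\omega,\omega]$ the quantities $\cos(\theta/2)$, $d\theta/ds$ and
$1-s^2$ are comparable to $1$, $\omega$ and $1-\theta^2/\omega^2$ respectively.
Thus $\int_{-1}^1(|p_1|^2+|p_2|^2)\le C\mathcal N/\omega$. Expand $p_1,p_2$ in
Legendre polynomials $P_k$ and apply the Cauchy--Schwarz inequality. The bound
$(k+\frac12)P_k(s)^2\le C(1-s^2)^{-1/2}$ on $(-1,1)$, see
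\cite[Theorem 7.3.3]{szego}, gives (a). The bounds $|P_k|\le1$ on $[-1,1]$ and
$|P_k(s)|\le(|s|+\sqrt{s^2-1})^k$ for $|s|\ge1$ give (c). Bernstein's inequality
$|p_2'(0)|\le2L\sup_{[-1,1]}|p_2|$ gives (b).
\end{proof}

\begin{lemma}\label{interior}
Let $\Omega$ be open and $x\in\Omega$. Then $B_x$ is bounded and, for $q\in\Pi_L$,
\begin{equation}\label{nik}
|\nabla^jq(x)|\le C\,(L/\delta(x))^{j+1}\|q\|_{L^2(\Omega)},\qquad j=0,1,2.
\end{equation}
\end{lemma}

\begin{proof}
Choose coordinates in which $x$ lies on the equator. In latitude and in longitude,
$q$ is a trigonometric polynomial of degree at most $L$. Lemma \ref{arc}(a),
applied in both variables on a square of side comparable to $\delta(x)$, gives the
case $j=0$. The generators of rotations preserve $\Pi_L$ and span the tangent
planes, so the other cases follow from Lemma \ref{arc}(b) along their orbits.

For $q$ as in \eqref{body}, put $\theta=\arccos q$ and choose $m\ge1$ with
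$|\sin m\theta(x)|\ge1/2$. The function $\cos m\theta$ is a polynomial of degree at
most $mk$, bounded by one on $\Omega$. Lemma \ref{arc}(b) gives
$|\nabla\theta(x)|/k\le C/\delta(x)$.
\end{proof}

\begin{lemma}\label{examples}
Condition \ref{mask} is preserved by finite unions. It holds if $\Omega$ is bounded
by finitely many disjoint Jordan curves, lying on one side of each, and either all
the curves are $C^2$, or each consists of finitely many circular arcs which meet
transversally.
\end{lemma}

\begin{proof}
For $x\in\Omega$, $K_L(x,x)$ is the supremum of
$|q(x)|^2/\|q\|^2_{L^2(\Omega)}$ over $\Pi_L$. It decreases when $\Omega$ grows,
while $\delta$ and $\|q\|_{L^2(\Omega)}$ increase. This gives the first claim.

Let $g_1(s),g_2(s)$ be the rotations by the angle $s$ about two fixed axes, and put
$\Psi(s,t)=g_1(s)g_2(t)x_0$. Call $\Psi(I\times J)$ a \emph{cell} if $I,J$ are open
intervals of length at most $\pi$ and $\Psi$ is a diffeomorphism near
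$\overline I\times\overline J$. Small latitude--longitude rectangles away from the
poles are cells. The function $q\circ\Psi$ is a trigonometric polynomial of degree
at most $L$ in each variable. By Lemma \ref{arc}, a cell satisfies (ii), and on the
diagonal its kernel is at most
\begin{equation}\label{cell}
CL^2\big(\operatorname{dist}(s,\partial I)\operatorname{dist}(t,\partial J)\big)^{-1/2}.
\end{equation}
Hence it satisfies (i) with $\gamma=1/2$.

Suppose that the boundary consists of circular arcs. At a corner $x_0$, let
$g_1,g_2$ rotate along the two arcs. Then $\Psi$ maps the coordinate axes into the
two circles, and near $x_0$ the set $\Omega$ corresponds to a quadrant or to a
union of two half-planes. Near any other point of $\overline\Omega$, it coincides
with a suitable latitude--longitude rectangle. By compactness, $\Omega$ is a finite
union of cells.

If the boundary is $C^2$, a cap of fixed radius is tangent from inside at every
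boundary point. Fix a small latitude--longitude rectangle inside such a cap, with
one side on its rim. Every boundary point is the midpoint of that side in a rotated
copy contained in $\Omega$. Applying the bounds for cells to these copies, and
\eqref{nik} away from the boundary, we get (ii) and
$K_L(x,x)\le CL^2\delta(x)^{-1/2}$. The latter implies (i).
\end{proof}

\section{Auxiliary results: local limits}

Assume Condition \ref{mask}, fix $x\in\Omega$, and identify the tangent plane at
$x$ with $\R^2$. The formula
\begin{equation*}
\mathcal T_Lv(u)=\frac1L\Big(\frac{\sin(|u|/L)}{|u|/L}\Big)^{1/2}
v\big(\exp_x(u/L)\big)\,1_{\{|u|<\pi L\}}
\end{equation*}
defines an isometry of $L^2(\Sp)$ into $L^2(\R^2)$. We write $v_L\rightsquigarrow f$
if $\mathcal T_Lv_L\to f$ in $L^2(\R^2)$. Let $PW$ be the space of $f\in L^2(\R^2)$
whose Fourier transform vanishes outside $B_x$, and let $F(|\nabla|)$ be the Fourier
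multiplier with symbol $F(|\xi|)$.

\begin{lemma}\label{mult}
If $v_L\rightsquigarrow f$ and $F\in C_c[0,\infty)$, then
$F(\Lambda)v_L\rightsquigarrow F(|\nabla|)f$.
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty(\R^2)$, put $\varphi_L=L\varphi(L\exp_x^{-1}\cdot)$. In
normal coordinates we see that $\varphi_L\rightsquigarrow\varphi$ and
$(1-L^{-2}\Delta_{\Sp})\varphi_L\rightsquigarrow(1-\Delta)\varphi$. The functions
$(1-\Delta)\varphi$ are dense in $L^2$ and the inverse operators are contractions.
Hence $(1-L^{-2}\Delta_{\Sp})^{-1}v_L\rightsquigarrow(1-\Delta)^{-1}f$. Now $F$ is a
uniform limit of polynomials in $(1+t^2)^{-1}$, it is uniformly continuous, and
$|\lambda_l-\sqrt{l(l+1)}|\le1$.
\end{proof}

\begin{lemma}\label{recover}
For every $f\in PW$ there are $v_L\in V_L(\Omega)$ with $v_L\rightsquigarrow f$.
\end{lemma}

\begin{proof}
The functions $f$ with this property form a closed subspace. Let
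$\xi=\sum_jt_j\nabla\theta_j(x)/k_j$ be a finite convex combination of the vectors
\eqref{body}, where $\theta_j=\arccos q_j$. For $0<\varepsilon<1$, put
$m_j=\lfloor(1-\varepsilon)t_jL/k_j\rfloor$ and, for $y\in\Omega$,
\begin{equation*}
E_L(y)=\prod_je^{-im_j\theta_j(x)}\Big(\cos m_j\theta_j(y)
+i\sin\theta_j(x)\frac{\sin m_j\theta_j(y)}{\sin\theta_j(y)}\Big).
\end{equation*}
Each factor is a combination of Chebyshev polynomials of $q_j$, so $E_L$ is a
polynomial of degree at most $(1-\varepsilon)L$. It is bounded on $\Omega$
uniformly in $L$, because $\sup_\Omega|q_j|<1$. Moreover
$E_L(\exp_x(u/L))\to e^{i(1-\varepsilon)\xi\cdot u}$.

Let $g\in L^2(\R^2)$ have spectrum in the disc of radius $\varepsilon/2$ about the
origin. Apply Lemma \ref{mult} to any sequence with limit $g$, taking $F=1$ on
$[0,\varepsilon/2]$ and $F=0$ on $[\varepsilon,\infty)$. This gives polynomials
$g_L\rightsquigarrow g$ of degree at most $\varepsilon L$. Then
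$1_\Omega E_Lg_L\in V_L(\Omega)$ and
$1_\Omega E_Lg_L\rightsquigarrow e^{i(1-\varepsilon)\xi\cdot u}g$. Finitely many
discs of radius $\varepsilon/2$ with centres of the form $(1-\varepsilon)\xi$ cover
$(1-\varepsilon)B_x$. So every $f$ with spectrum in $(1-\varepsilon)B_x$ is a
limit, and we let $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{compact}
Let $v_L=L\,1_\Omega q_L$, with $q_L\in\Pi_L$, be bounded in $L^2$. Every
subsequence has a further subsequence along which $q_L(\exp_x(\cdot/L))$ converges
in $C^1_{\mathrm{loc}}$, and $\mathcal T_Lv_L$ converges weakly, to some $f\in PW$.
\end{lemma}

\begin{proof}
By \eqref{nik}, the functions $q_L(\exp_x(u/L))$ and their first two derivatives
are uniformly bounded on $|u|\le L\delta(x)/2$. This gives a limit $f\in L^2$ in
both senses, with $f$ and $\nabla f$ bounded and Lipschitz. Write
$f(u)=\int\widehat f(\zeta)e^{i\zeta\cdot u}d\zeta$. It suffices to show that every
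Lebesgue point $\xi$ of $\widehat f$ with $\widehat f(\xi)\ne0$ belongs to $B_x$.

Fix $\varepsilon>0$. Let $\varphi$ be a smooth compactly supported probability
density, rescaled so as to concentrate at $\xi$. As it concentrates,
$\int\varphi\,|\widehat f/\widehat f(\xi)-1|\to0$. The function with Fourier
transform $\varphi\widehat f/\widehat f(\xi)$ therefore has supremum norm at most
$1+o(1)$, and gradient $i\xi+o(1)$ at the origin. It is the convolution of $f$ with
a Schwartz function, and Riemann sums approximate it and its gradient uniformly.
Hence there is a finite sum $g=\sum_jc_jf(\cdot+u_j)$ with
\begin{equation*}
\sup|g|\le1+\varepsilon,\qquad|\nabla g(0)-i\xi|\le\varepsilon .
\end{equation*}
Let $o_j$ be the rotation by the angle $|u_j|/L$ which carries $x$ along a great
circle to $\exp_x(u_j/L)$, and put $G_L=\sum_jc_j\,q_L\circ o_j\in\Pi_L$. Then
$G_L(\exp_x(\cdot/L))\to g$ in $C^1_{\mathrm{loc}}$, and $G_L$ is uniformly bounded
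on the cap of radius $\delta(x)/4$ about $x$. By Condition \ref{mask}(ii),
$\sup_\Omega|G_L|\le e^{o(L)}$.

With $k=\lfloor\varepsilon L\rfloor$ and $d=d(x,y)$, define
\begin{equation*}
H_L(y)=\Big(\frac{\sin(kd/2)}{k\sin(d/2)}\Big)^2\cos^{2k}(d/2).
\end{equation*}
This is a polynomial of degree at most $2k$, with $0\le H_L\le1$, $H_L(x)=1$ and
$\nabla H_L(x)=0$. We claim that
\begin{equation*}
\limsup_L\ \sup_\Omega|G_LH_L|\le1+\varepsilon .
\end{equation*}
For $d\ge\delta(x)/4$ the last factor of $H_L$ is exponentially small. For
$N/L\le d\le\delta(x)/4$ we have $H_L\le\pi^2/(kd)^2$, so that $|G_LH_L|\le1$ if
$N$ is a large constant. For $d\le N/L$ we use the convergence to $g$. This proves
the claim.

For large $L$, the real polynomial $p=\operatorname{Im}(G_LH_L)/(1+2\varepsilon)$
is thus admissible in \eqref{body}, with degree at most $L+2k$. Since $B_x$ is
convex and symmetric and $\nabla p=-\sqrt{1-p^2}\,\nabla\arccos p$, it contains
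$\nabla p(x)/(L+2k)$. In the limit it contains
$(1+2\varepsilon)^{-2}\operatorname{Im}\nabla g(0)$. Letting $\varepsilon\to0$
gives $\xi\in B_x$.
\end{proof}

\begin{lemma}\label{kernel}
Let $k_{L,x}=K_L(\cdot,x)/L$ and
$k_x(u)=(2\pi)^{-2}\int_{B_x}e^{i\xi\cdot u}d\xi$. Then
$k_{L,x}\rightsquigarrow k_x$.
\end{lemma}

\begin{proof}
By \eqref{nik}, $\|k_{L,x}\|_{L^2}^2=L^{-2}K_L(x,x)$ is bounded. Let $f\in PW$ be a
subsequential limit given by Lemma \ref{compact}. For $g\in PW$, take
$v_L\rightsquigarrow g$ as in Lemma \ref{recover}. By Lemma \ref{compact} this
convergence is also locally uniform. Hence
\begin{equation*}
\langle g,f\rangle=\lim\langle v_L,k_{L,x}\rangle=\lim v_L(x)/L=g(0).
\end{equation*}
So $f$ is the reproducing kernel of $PW$ at the origin, which is $k_x$. Finally,
$\|k_{L,x}\|_{L^2}^2=k_{L,x}(x)/L\to k_x(0)=\|k_x\|_{L^2}^2$, so the weak
convergence is strong.
\end{proof}

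\section{Auxiliary results: traces}\label{app:traces}

\begin{proof}[Proof of Proposition \ref{freq}]
We have $P=L^2\int_\Omega k_{L,x}\otimes k_{L,x}\,dx$. Consequently
\begin{align*}
L^{-2}\tr PF(\Lambda)&=\int_\Omega\langle k_{L,x},F(\Lambda)k_{L,x}\rangle\,dx,\\
L^{-2}\|(1-P)F(\Lambda)P\|_2^2&=\int_\Omega\|(1-P)F(\Lambda)k_{L,x}\|_{L^2}^2\,dx .
\end{align*}
For bounded $F$, both integrands are at most $CL^{-2}K_L(x,x)$ in absolute value.
They are therefore uniformly integrable, by Condition \ref{mask}(i). If $F=1$ or
$F\in C_c(0,\infty)$, Lemmas \ref{mult} and \ref{kernel} show that the first
integrand converges to $(2\pi)^{-2}\int_{B_x}F(|\xi|)d\xi$. The choice $F=1$ shows
that $\mathcal B$ has volume $4\pi^2$, and the others give the first half of
\eqref{weyl}. The second integrand is the squared distance from
$F(\Lambda)k_{L,x}$ to $V_L(\Omega)$. It tends to zero by Lemma \ref{recover},
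because $F(|\nabla|)k_x\in PW$. This proves \eqref{weyl}.

It remains to prove \eqref{tail}. Let $\{v_j\}$ be an orthonormal basis of
$V_L(\Omega)$ and let $o$ be a rotation by an angle $h\in(0,1/L]$. Put
$w=(Lh)^{1/4}\ge h$. If $\delta(x)\ge2w$, then $\delta\ge w$ on the geodesic from
$x$ to $ox$, and \eqref{nik} gives
\begin{equation*}
\sum_j|v_j(ox)-v_j(x)|^2
=\sup_{q\in\Pi_L,\ \|q\|_{L^2(\Omega)}=1}|q(ox)-q(x)|^2\le Ch^2(L/w)^4 .
\end{equation*}
At all other points of $\Sp$, both $\delta(x)$ and $\delta(ox)$ are less than $3w$.
By Condition \ref{mask}(i) and H\"older's inequality, there is $\sigma\in(0,1/2)$
such that
\begin{equation*}
\sum_j\|v_j\circ o-v_j\|_{L^2}^2\le CL^2(Lh)
+4\int_{\Omega\cap\{\delta<3w\}}K_L(x,x)\,dx\le CL^2(Lh)^{2\sigma}.
\end{equation*}
We now average over the axis of $o$. By Schur's lemma, the averaged rotation acts
on harmonics of degree $l$ as the scalar
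\begin{equation*}
\mu_l=\frac{\sin((2l+1)h/2)}{(2l+1)\sin(h/2)} .
\end{equation*}
The left side thus becomes the trace of $P$ against the multiplier
$2(1-\mu_l)\ge0$, which is at least $1$ for $l\ge\pi/h$. Taking $h=\pi/(Lt)$, we
obtain
\begin{equation*}
\tr P1_{[t,\infty)}(\Lambda)\le CL^2t^{-2\sigma},\qquad t\ge\pi .
\end{equation*}
Integration against $\sigma t^{\sigma-1}dt$ gives \eqref{tail}.
\end{proof}

\end{document}
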